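# Minimax Group Selection with Outliers in the Response and Gaussian Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust versions of the group LASSO select groups by estimating their coefficients. This paper asks what selection itself requires when an adversary who has seen the data replaces $m$ of the $n$ responses. There are $K$ groups of $d$ predictors, and at most $s$ groups are active. The predictors are Gaussian with a known, well-conditioned covariance. The errors need no moments, only a known bound $\sigma$ on the 0.9 quantile of their absolute value.

The smallest squared group norm that permits exact selection is shown to be of order $\sigma^2(t+\sqrt{dt})/n$, where $t=\log K+m^2/n$. This holds when $m/n$ is small, $m$ is at most polynomial in $K$, and $n\gtrsim s(d+\log K)\log(en/m)$.

Suppose instead that the active groups have norms of a known common order, at least $\sigma$, that $d\gtrsim\log K$, and that $s$ lies between a large constant and $K/2$. At a small contamination rate $\epsilon$, the required sample size is then of order $s\sqrt{d\log K}+sd\min(1,s\epsilon^2)$.

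In both results the upper and lower bounds agree up to constants. The method that attains them is not computationally efficient. A simpler method, which solves at most one convex program, loses a factor $\sqrt{\log(en/m)}$ in $m$.

Keywords: **Group LASSO, Least absolute deviation, Adversarial outliers, Group variable selection, Minimax rate**

## 1 Introduction

Predictors in a regression often come in groups, such as the markers on a gene, and the analyst wants to know which groups affect the response. The group LASSO (Yuan and Lin, 2006) and its adaptive version (Wang and Leng, 2008) address this question by penalized least squares. A single bad response can therefore change their answer.

Following the LAD-LASSO of Wang et al. (2007), Lilly and Billor replaced squared error by least absolute deviation (LAD) in both methods. They state selection consistency and an oracle property for the adaptive group LAD-LASSO, with a fixed number of predictors and iid errors. Their simulations go further, to more predictors than observations and a fixed fraction of contaminated cases. This raises a basic question: when can any method find the right groups from contaminated responses?

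Much is known about estimation with corrupted responses (Karmalkar and Price, 2019; Diakonikolas et al., 2026), and an estimator can be thresholded to select groups. Even without outliers, guarantees of this kind require squared group norms of order $\sigma^2(d+\log K)/n$ (Lounici et al., 2011). However, deciding whether a large group is zero is easier than estimating it. In uncontaminated Gaussian sequence models, $d$ can be replaced by $\sqrt{d\log K}$ (Butucea et al., 2023). A similar saving occurs for global tests in regression (Ingster et al., 2010).

The closest work with outliers concerns a single test. Narayanan (2022) and Canonne et al. (2023) showed that testing a Gaussian mean of norm $\alpha$ under adaptive contamination takes $\sqrt d/\alpha^2+d\epsilon^2/\alpha^4$ observations, up to logarithmic factors. Li and Neykov (2026) treat constrained means. George and Canonne (2022) give a lower bound for the global null in sparse regression when the predictors can also be corrupted. Group selection has a difficulty that these problems lack. Each group must be tested in the presence of the others, whose coefficients may be arbitrarily large, and the adversary can steer any fit of those coefficients.

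This paper determines the signal strength and the sample size that robust group selection requires, up to constants, for Gaussian predictors with known covariance. In the ranges stated in Corollary 1, allowing $m$ outliers has the same cost as multiplying the number of candidate groups by $\exp(m^2/n)$. For large groups of comparable strength, selection is possible with far fewer observations than there are nonzero coefficients. That advantage disappears once the contamination rate reaches the order $s^{-1/2}$ (Theorem 4).

Section 2 gives the model and a simple method built on the group LAD-LASSO. Section 3 gives a refined method and the main theorems. Section 4 derives the sample size, and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2 Group LAD Score Method

Consider the grouped regression model

$$y_i=\sum_{k=1}^K x_{ik}^T\beta_k+e_i,\qquad i=1,\dots,n, \tag{1}$$

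where $x_{ik},\beta_k\in\mathbb R^d$. The vector of all predictors is $x_i$, and $x_{i,-k}$ omits group $k$. Write $\|\cdot\|$ for the Euclidean norm and $\|b\|_{2,1}=\sum_k\|b_k\|$. Two assumptions are made throughout.

- The $x_i$ are iid $N(0,\Sigma)$. The matrix $\Sigma$ is known and has eigenvalues in $[1/\kappa,\kappa]$.
- The $e_i$ are iid and independent of the predictors, and $P(|e_i|\le\sigma)\ge0.9$ for a known $\sigma>0$.

The errors need not be symmetric or have a density. Positive constants $c$ and $C$, with or without subscripts, depend only on $\kappa$ unless stated otherwise. We take $K\ge512$, $1\le m\le n$, and $n=2N$ even.

Let $S(\beta)=\{k:\beta_k\ne0\}$. For $s\ge1$ and $0<a\le B\le\infty$, define

$$\Theta(s,a,B)=\{\beta:\ |S(\beta)|\le s,\ \ \|\beta_k\|\ge a\text{ for }k\in S(\beta),\ \ \|\beta\|\le B\}.$$

An adversary sees $\beta$ and $(X,y)$, and reports any $y'$ that differs from $y$ in at most $m$ entries. The risk of a selector $\hat S$ is

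$$R(\hat S)=\sup_{\beta\in\Theta(s,a,B)}E\,\sup_{y'}P\{\hat S(X,y')\ne S(\beta)\}, \tag{2}$$

where the inner probability refers only to any randomization used by $\hat S$. Put

$$L=\log(en/m),\qquad q=s(d+\log K),\qquad \rho(t)=\frac{t+\sqrt{dt}}{n}.$$

Both methods start from a pilot estimate $\tilde b$ and a scale $\nu$. There are two settings.

**Setting I (bounded signal).** Here $B<\infty$ is known, and $n$ may be smaller than $sd$ or even $d$. Take $\tilde b=0$ and $\nu=\sigma+B$.

**Setting II (estimable model).** Here $n\ge C_0q$ and $m\le c_0n$, for a large $C_0$ and a small $c_0$, and $B=\infty$ is allowed. Take $\nu=\sigma$. Let $\tilde b$ minimize a smoothed group LAD-LASSO criterion on the first half of the data:

$$Q(b)=\sum_{i=1}^N\sqrt{\sigma^2+(y_i'-x_i^Tb)^2}+\lambda\|b\|_{2,1}. \tag{3}$$

The groups are tested on the second half, whose rows we renumber $1,\dots,N$. Fix a group $k$, and let $\Sigma_k$ be the conditional covariance of $x_{ik}$ given $x_{i,-k}$. Define

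$$w_i=\Sigma_k^{-1/2}\{x_{ik}-E(x_{ik}\mid x_{i,-k})\},\qquad \hat r_i=y_i'-x_{i,-k}^T\tilde b_{-k}. \tag{4}$$

Then $w_i\sim N(0,I_d)$ is independent of $x_{i,-k}$. This way of removing the other predictors comes from conditional randomization testing (Candès et al., 2018; Liu et al., 2022).

Let $W$ have rows $w_i^T$. Let $\psi=2\Phi-1$, where $\Phi$ is the standard normal distribution function, and let $\hat\psi$ have entries $\psi(\hat r_i/\nu)$. These entries are smoothed signs of the residuals. The score statistic for group $k$ is

$$T_k=\|W^T\hat\psi\|-\sqrt d\,\|\hat\psi\|. \tag{5}$$

Subtracting the second term removes the contribution of pure noise. This allows a group to be detected when it cannot be estimated.

## 3 Bounded-Influence Score Method

The scores in (5) are bounded, but the adversary can choose the observations whose $w_i$ are best aligned with $W^T\hat\psi$. This choice costs a factor $\sqrt L$ in the analysis. To remove it, we use a statistic on which every response has bounded influence, whatever its predictors are.

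For an $N\times d$ matrix $V$ with rows $V_i^T$, define

$$D(V)=\begin{cases}\displaystyle\max_{\|v\|\le1}\Big\{\sum_i\sin(V_i^Tv)-6\sqrt{Nd}\,\|v\|^2\Big\},&d\le N,\\[3mm]\displaystyle\max_{f\in\{-1,1\}^N}\Big\{\|V^Tf\|+4\sum_if_i\Big\},&d>N.\end{cases} \tag{6}$$

The first line is a smooth, penalized relative of regression depth (Rousseeuw and Hubert, 1999). In either case, changing the sign of one row changes $D$ by at most 8.

For $r\in\mathbb R^N$, let $\omega_1,\dots,\omega_N$ be independent signs with means $\psi(r_i/\nu)$. Put

$$G(r)=E_\omega D(\operatorname{diag}(\omega)W),\qquad M_k=G(\hat r)-E\,D(Z), \tag{7}$$

where $Z$ is an $N\times d$ standard Gaussian matrix. No efficient algorithm for $M_k$ is claimed.

### 3.1 Tuning Parameter Selection

In (3), take $\lambda=0.02N/\sqrt{\kappa s}$. Define

$$t_0=\log K+\frac{m^2}{n},\qquad t_1=\log K+\frac{m^2L}{n}.$$

Let $t_2=t_0$ in Setting I. In Setting II, let

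$$t_2=\log(Km)+\Big(1+\frac{qL}{n}\Big)\frac{m^2}{n}.$$

For sufficiently large constants $C_1$ and $C_2$, the two selectors are

$$\hat S_1=\{k:T_k>C_1\sqrt{nt_1}\},\qquad \hat S_2=\{k:M_k>C_2\sqrt{nt_2}\}.$$

Neither selector uses $a$. The constants have not been optimized.

### 3.2 Theoretical Properties

The first result concerns the method of Section 2.

**Theorem 1.** *(Selection Consistency) In Setting I or II, if $\rho(t_1)\le c$ and $a^2\ge C\nu^2\rho(t_1)$, then $R(\hat S_1)\le1/K$.*

The bounded-influence method removes the factor $L$ in Setting I, and also in Setting II when $qL\le n$.

**Theorem 2.** *(Sharper Selection Consistency) In Setting I or II, if $\rho(t_2)\le c$ and $a^2\ge C\nu^2\rho(t_2)$, then $R(\hat S_2)\le1/K$.*

Each theorem gives an oracle property. With probability at least $1-1/K$, a fit on the selected groups equals the same fit, to the same contaminated data, on the true groups.

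The next theorem applies to every selector, including every choice of weights in the adaptive group LAD-LASSO.

**Theorem 3.** *(Lower Bound) Let $\Sigma=I$ and $e_i\sim N(0,\sigma^2/4)$. Suppose that some selector has $R(\hat S)\le1/10$. Then*

*(i) $a^2\ge c\,\sigma^2\min\{\rho(t_0),1\}$;*

*(ii) if also $s\le K/2$, $d\ge32\log K$ and $4n\le(s-1)d$, then $a^2\ge c\,B^2\min\{\rho(t_0),d/n,1\}$.*

With $B=\infty$, part (ii) says that no value of $a$ suffices. Under its conditions on $s$ and $d$, the sample size assumed in Setting II is therefore necessary, up to a constant, for unbounded signals. Theorems 2 and 3 combine as follows.

**Corollary 1.** *(Minimax Signal Strength) Suppose $\rho(t_0)\le c$. In the worst case over the design and error laws of Section 2, the smallest $a^2$ that permits risk $1/10$ is, up to constants,*

*(a) $\sigma^2\rho(t_0)$ in Setting II, if $qL\le n$ and $m\le K^A$ for a fixed $A$, on which the constants may depend;*

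*(b) $(\sigma^2+B^2)\rho(t_0)$ in Setting I, if $s\le K/2$, $d\ge32\log K$, $4n\le(s-1)d$ and $t_0\le d$.*

Indeed, $t_2$ is of order $t_0$ in (a), and $\rho(t_0)\le2d/n$ in (b). With $\epsilon=m/n$,

$$\rho(t_0)\asymp\frac{\log K+\sqrt{d\log K}}{n}+\epsilon\sqrt{\frac dn}+\epsilon^2 .$$

In these ranges, outliers leave the order of the threshold unchanged exactly when $m=O(\sqrt{n\log K})$, whatever the group size. The term $\epsilon\sqrt{d/n}$ is specific to large groups, since the other terms dominate it when $d\le\log K$.

## 4 Sample Size Requirements

Now take $B=2a\sqrt s$. The parameter class then contains every vector with at most $s$ active groups whose norms lie between $a$ and $2a$.

**Theorem 4.** *(Minimax Sample Size) Let $B=2a\sqrt s$ be known. Suppose $\sigma\le a$, $d\ge32\log K$, $C\le s\le K/2$, and $m=\lceil\epsilon n\rceil$ with $0<\epsilon\le c$. Put*

$$n^*=s\sqrt{d\log K}+sd\min(1,s\epsilon^2).$$

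*If $n\ge Cn^*$, some selector has risk at most $1/K$. If $n\le cn^*$, every selector has risk above $1/10$ under the design and error laws of Theorem 3. The selector $\hat S_1$ satisfies the upper bound with $\epsilon^2$ replaced by $\epsilon^2\log(e/\epsilon)$.*

There are three regimes. For very small $\epsilon$, about $s\sqrt{d\log K}$ observations suffice, although there may be $sd$ nonzero coefficients. The requirement then grows as $\epsilon^2s^2d$. Once $\epsilon$ is of order $s^{-1/2}$, the sample size must be of the order of the number of coefficients.

For example, let $s=d^{1/4}$ and $K=d$. With very few outliers, the required sample size is of order $d^{3/4}\sqrt{\log d}$, which is less than the size of a single group. A vanishing fraction $d^{-1/8}$ of bad responses raises it to order $d^{5/4}$.

## 5 Conclusions

For Gaussian predictors with known covariance, the cost of response outliers in group selection is governed by $\log K+m^2/n$. Corollary 1 and Theorem 4 give the resulting signal strength and sample size up to constants, with no moment condition on the errors. The group LAD-LASSO has a definite role in attaining these limits. It needs only to remove the other groups to within the noise level, and to do so stably. A score test then makes the selection.

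Several questions remain. In Setting II, the bounds can differ by logarithmic factors if $n<qL$ or if $m$ is superpolynomial in $K$. We do not know whether an efficient method can match $\hat S_2$. Unknown covariance, outliers in the predictors, and selection within groups are not treated. The results are theoretical, and practical thresholds would need calibration.

## 6 Appendix

### 6.1 Preliminary Results

Besides the Hoeffding, Bernstein and chi-square tail bounds, we use four standard facts.

**(F1)** An $\ell$-Lipschitz function $F$ of a standard Gaussian vector satisfies $Ee^{u(F-EF)}\le e^{u^2\ell^2/2}$. For a $j\times j'$ standard Gaussian matrix with $j\ge j'$, the expected largest singular value is at most $\sqrt j+\sqrt{j'}$, and the expected smallest is at least $\sqrt j-\sqrt{j'}$ (Davidson and Szarek, 2001).

**(F2)** Let $Z$ be a $j\times N$ standard Gaussian matrix, let $g\sim N(0,I_N)$, and let $\mathcal A\subset\mathbb R^N$ be bounded. For $x\ge1$, with probability at least $1-e^{-x}$ (Liaw et al., 2017),

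$$\sup_{v\in\mathcal A}\big|\|Zv\|-\sqrt j\|v\|\big|\le C\Big(E\sup_{v\in\mathcal A}|g^Tv|+\sqrt x\sup_{v\in\mathcal A}\|v\|\Big).$$

**(F3)** Let $\xi_i$ be independent uniform signs, and let $\phi_i$ be 1-Lipschitz with $\phi_i(0)=0$. For any functions $F$ and $u_i$ (Meir and Zhang, 2003; Ledoux and Talagrand, 1991, Theorem 4.12),

$$E\sup_v\Big\{F(v)+\sum_i\xi_i\phi_i(u_i(v))\Big\}\le E\sup_v\Big\{F(v)+\sum_i\xi_iu_i(v)\Big\},$$

$$E\sup_v\Big|\sum_i\xi_i\phi_i(u_i(v))\Big|^2\le4E\sup_v\Big|\sum_i\xi_iu_i(v)\Big|^2.$$

**(F4)** Under a product measure on $n$ coordinates, sets $A,A'$ at Hamming distance at least $m$ satisfy $P(A)P(A')\le e^{-m^2/n}$. This follows by applying the bounded differences method (McDiarmid, 1989) to the distance from $A$.

Call an event *negligible* if its probability is at most $K^{-3}$. The proofs of Theorems 1 and 2 discard fewer than 100 such events per group, so the total failure probability is at most $1/K$. The hypothesis $\rho(t_j)\le c$ makes $n/\log K$ large, so events of probability $Ce^{-cn}$ are negligible. We often use $mL\le n$ and $mL^2\le2n$.

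Put $|h|_\Sigma=(h^T\Sigma h)^{1/2}$ and $s_1=\lfloor c_1n/(d+\log K)\rfloor$, with $c_1$ small. In Setting II, let $X$ be the design matrix of either half. Outside a negligible event, every $h$ with at most $s_1$ nonzero groups satisfies

$$\|Xh\|\le1.01\sqrt N|h|_\Sigma,\qquad \|Xh\|_1\ge0.78N|h|_\Sigma. \tag{8}$$

To see this, apply (F1) to a fixed $h$, noting that $\sqrt{2/\pi}>0.79$. Then take a union bound over $10^{-3}$-nets of the at most $K^{s_1}$ relevant unit spheres, each of dimension at most $s_1d$. We choose $C_0$ and $c_0$ so that $s_1\ge4\cdot10^4\kappa^2s$ and $m\le0.01N$.

**Lemma 1.** *In Setting II, let $\mathcal B$ be the set of minimizers of (3) over all ways of changing at most $m$ responses in the first half. Let $b^0$ be a minimizer for the unchanged responses, and put $\eta=\sqrt{m(q+mL)}/n$. Outside three negligible events, every $b\in\mathcal B$ has at most $s_1/2$ nonzero groups, and*

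$$\|b-\beta\|\le C\sigma,\qquad\|b-b^0\|\le C\sigma\eta.$$

*Moreover, there is a set $\mathcal N\subset\mathcal B$ with $\log|\mathcal N|\le3mL$ such that every point of $\mathcal B$ is within $C\sigma m/n$ of $\mathcal N$.*

*Proof.* Assume (8), and assume that at most $0.11N$ errors exceed $\sigma$ in absolute value. By (F1) and a union bound, we may also assume

$$\|X_Oh\|\le C\sqrt{q+mL}\,\|h\| \tag{9}$$

for every set $O$ of $m$ rows and every $h$ with at most $5200\kappa^2s$ nonzero groups. Write $\ell(u)=\sqrt{\sigma^2+u^2}$.

*Accuracy.* This step follows the $\ell_1$ argument of Karmalkar and Price (2019). Let $b\in\mathcal B$ and $h=b-\beta$. Let $J$ contain the changed rows and the rows with $|e_i|>\sigma$, so $|J|\le0.12N$. In passing from $\beta$ to $b$, the loss of row $i$ increases by at least $-|x_i^Th|$ if $i\in J$, and by at least $|x_i^Th|-3\sigma$ otherwise. Hence $Q(b)\le Q(\beta)$ gives

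$$\Psi(h):=\|Xh\|_1-2\|X_Jh\|_1\le3\sigma N+\lambda\big(2\sqrt s\|h\|-\|h\|_{2,1}\big).$$

Sort the groups of $h$ by decreasing norm, and split $h$ into consecutive blocks $h^0,h^1,\dots$ of $s_1$ groups. Then $\sum_{j\ge1}\|h^j\|\le\|h\|_{2,1}/\sqrt{s_1}$. By (8) and Cauchy-Schwarz, $\|X_Jh^0\|_1\le0.35N|h^0|_\Sigma$. Therefore

$$\Psi(h)\ge0.08\kappa^{-1/2}N\|h\|-2N\sqrt{\kappa/s_1}\,\|h\|_{2,1}.$$

The choices of $\lambda$ and $s_1$ now yield

$$0.04\kappa^{-1/2}N\|h\|+\tfrac12\lambda\|h\|_{2,1}\le3\sigma N.$$

Thus $\|h\|\le C\sigma$ and $\|h\|_{2,1}\le C\sigma\sqrt s$. Applying (8) to each block gives $\|Xh\|\le C\sigma\sqrt N$.

*Sparsity.* Every nonzero group of $b$ satisfies $\|X_k^T\ell'(y'-Xb)\|=\lambda$, and $|\ell'|\le1$. For any $j\le s_1$ such groups, (8) gives $j\lambda^2\le1.01^2\kappa N^2$. So $b$ has at most $2600\kappa^2s\le s_1/2$ nonzero groups.

*Stability.* Fix a set $O$ of $m$ rows. Let $b',b''$ be minimizers for two response vectors that agree with $y$ outside $O$. Let $r',r''$ be their residual vectors, and now put $h=b'-b''$. Let $u',u''\in[-1,1]^O$ be the restrictions of $\ell'(r'),\ell'(r'')$ to $O$. The optimality conditions and monotonicity of the subdifferential of the penalty give

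$$\sum_{i\notin O}\{\ell'(r_i'')-\ell'(r_i')\}\,x_i^Th\le(u'-u'')^TX_Oh.$$

Outside $O$ we have $r_i''-r_i'=x_i^Th$, so each term on the left is nonnegative. By the accuracy step and Markov's inequality, there is a set $I$ of at least $0.8N$ rows, disjoint from $O$, on which both residuals are at most $C\sigma$ in absolute value. On that range $\ell''\ge c/\sigma$. By (8),

$$\|X_Ih\|^2\ge\|X_Ih\|_1^2/N\ge(0.78-1.01\sqrt{0.2})^2N|h|_\Sigma^2\ge0.1N|h|_\Sigma^2 .$$

Together with (9), this shows that

$$\|b'-b''\|\le C\sigma n^{-1}\sqrt{q+mL}\,\|u'-u''\|. \tag{10}$$

Taking $b''=b^0$ and using $\|u'-u''\|\le2\sqrt m$ proves the bound on $\|b-b^0\|$.

Finally, for each $O$, divide $[-1,1]^O$ into at most $(3\sqrt{n/m})^m$ cubes of side at most $\sqrt{m/n}$. Keep one minimizer for each cube that is attained. There are at most $e^{3mL}$ of these in all, and (10) gives the covering property. ∎

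In Setting I, put $\mathcal N=\{0\}$, $b^0=0$ and $\eta=0$. In both settings, $\eta\le\sqrt{2m/n}$ and $\|b-\beta\|\le C\nu$ for $b\in\mathcal N\cup\{b^0\}$. These vectors depend only on the uncontaminated first half, on which we now condition.

Fix a group $k$. On the second half, let $r(b)=y-X_{-k}b_{-k}$ be the residual vector computed from the *uncontaminated* responses. By Lemma 1 and (8), whatever the adversary does,

$$\hat r=r(b)+u+u' \tag{11}$$

for some $b\in\mathcal N$, some $u$ with at most $m$ nonzero entries, and some $u'$ with $\|u'\|\le C\nu m/\sqrt n$. Also $\|r(b)-r(b^0)\|\le C\nu\sqrt m$. These statements use (8) only for $X_{-k}$, which is independent of $W$.

Put $\gamma=\Sigma_k^{1/2}\beta_k$, so that $\|\gamma\|\ge\|\beta_k\|/\sqrt\kappa$. Then

$$r_i(b)=w_i^T\gamma+\big\{E(x_{ik}\mid x_{i,-k})^T\beta_k+x_{i,-k}^T(\beta-b)_{-k}\big\}+e_i. \tag{12}$$

Call a random vector *regular* if it has the form $W\gamma+\tau g+e$. Here $g$ is standard Gaussian and independent of $(W,e)$, and $\tau$ is a number with $|\tau|\le C(\nu+\|\gamma\|)$. By (12), $r(b)$ is regular for every $b\in\mathcal N\cup\{b^0\}$.

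If $\gamma\ne0$, rotate the columns of $W$ so that $W=[z,W_\perp]$ with $z=W\gamma/\|\gamma\|$. Neither statistic changes. Define

$$\alpha=\frac{\|\gamma\|}{\nu+\|\gamma\|},\qquad\Gamma=\min\{n\alpha,\ \alpha^2n^{3/2}d^{-1/2}\}.$$

Given any $A\ge1$, the constants in Theorem $j$, for $j=1,2$, can be chosen so that $\alpha^2\ge A^2\rho(t_j)$ for every active group. It follows that

$$\Gamma\ge A\sqrt{nt_j}. \tag{13}$$

**Lemma 2.** *Let $r$ be regular and $\gamma\ne0$. Let $\omega_i$ be as in (7), and put $\zeta_i=\omega_iz_i$. Then $E\zeta_i=E\{z_i\psi(r_i/\nu)\}\ge c\alpha$. There is also a constant $\theta_0\in(0,1/2]$ such that $E\sin(\theta\zeta_i)\ge c\theta\alpha$ for $0\le\theta\le\theta_0$.*

*Proof.* We can realize $\omega_i$ as the sign of $r_i$ plus an independent $N(0,\nu^2)$ variable. Put $\bar\tau^2=\|\gamma\|^2+\tau^2+\nu^2$, so that $\sigma\le\bar\tau\le C(\nu+\|\gamma\|)$. A Gaussian integration gives

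$$E(\zeta_i\mid e_i)=\frac{2\|\gamma\|}{\bar\tau}\,\Phi'(e_i/\bar\tau).$$

This is nonnegative, and it is at least $c\alpha$ when $|e_i|\le\sigma$. The first claim follows.

Next, $F(x)=E(\omega_i\mid z_i=x)$ satisfies $|F(x)-F(0)|\le\min\{2,\|\gamma\||x|/\nu\}\le4\alpha(1+|x|)$. Since $\sin\theta x-\theta x$ is odd,

$$|E\sin(\theta\zeta_i)-\theta E\zeta_i|=\big|E\{F(z_i)-F(0)\}(\sin\theta z_i-\theta z_i)\big|\le C\alpha\theta^3.$$

Taking $\theta_0$ small proves the second claim. ∎

### 6.2 Proof of Theorem 1

Let $\psi_b$ have entries $\psi(r_i(b)/\nu)$. The function $\psi$ is bounded by 1 and is 1-Lipschitz. By (11), $\hat\psi$ therefore lies in the set

$$\mathcal A=\{\psi_b+u+u':\ b\in\mathcal N,\ \ u\in[-2,2]^N\text{ is }m\text{-sparse},\ \ \|u'\|\le Cm/\sqrt n\}.$$

This set has radius at most $C\sqrt n$. Treating $\psi_{b^0}$, $\psi_b-\psi_{b^0}$, $u$ and $u'$ separately gives

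$$E\sup_{v\in\mathcal A}|g^Tv|\le\sqrt N+C\sqrt m\sqrt{mL}+Cm\sqrt L+Cm.$$

With $x=3\log K$, the bound in (F2) is thus at most $\Delta=C\sqrt{nt_1}$.

If $\beta_k=0$, then $\mathcal A$ is independent of $W$. By (F2), outside a negligible event, $T_k\le\Delta$ for every action of the adversary. The group is not selected when $C_1$ is large.

If $\beta_k\ne0$, then $\mathcal A$ is independent of $W_\perp$. Put $P=\|W_\perp^T\hat\psi\|$ and $U=z^T\hat\psi$. By (F2), $|P-\sqrt d\|\hat\psi\||\le2\Delta$ outside a negligible event. To bound $U$, we use the following facts. The last three hold uniformly, outside negligible events.

- By Lemma 2, $E\,z^T\psi_b\ge cn\alpha$ for every $b\in\mathcal N$.
- The sum $z^T\psi_{b^0}$ has independent sub-Gaussian terms, so it is within $C\sqrt{n\log K}$ of its mean.
- The terms of $z^T(\psi_b-\psi_{b^0})$ are independent and bounded by $|z_i|\,|r_i(b)-r_i(b^0)|/\nu$, which has sub-exponential norm at most $C\eta$. By Bernstein's inequality and a union bound over $\mathcal N$, the sum is within $C\eta\sqrt{n(mL+\log K)}\le C\sqrt{nt_1}$ of its mean.
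- A union bound over supports and signs gives $|z^Tu|\le C\sqrt{m(mL+\log K)}$. Cauchy-Schwarz gives $|z^Tu'|\le Cm$.

By (13) with $A$ large, $U\ge cn\alpha\ge\Delta$. Since $P\le\sqrt{Nd}+2\Delta$,

$$T_k\ge\sqrt{U^2+P^2}-P-2\Delta\ge\frac{U^2}{2P+U}-2\Delta\ge c\Gamma-2\Delta.$$

By (13), this exceeds $C_1\sqrt{nt_1}$ when $A$ is large. A union bound over the groups completes the proof. ∎

### 6.3 Proof of Theorem 2

We first analyze $G$ at a single regular vector.

**Lemma 3.** *Let $r$ be regular and $x\ge1$. With probability at least $1-e^{-x}$, the quantity $G(r)-ED(Z)$ is at most $C\sqrt{nx}$ if $\gamma=0$, and at least $c\Gamma-C\sqrt{nx}$ if $\gamma\ne0$.*

*Proof.* Write $V=\operatorname{diag}(\omega)W=[\zeta,V_\perp]$. The matrix $V_\perp$ is standard Gaussian and independent of $\zeta$. The $\zeta_i$ are iid, and $|\zeta_i|$ is the absolute value of a standard normal. If $\gamma=0$, then $V$ has the law of $Z$. For a matrix with $d-1$ columns, $D$ denotes the same case of (6), with the same constants.

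*Step 1: concentration.* The function $D$ is $\sqrt N$-Lipschitz in the Frobenius norm and 1-Lipschitz in each entry. Apply (F1) given $\zeta$. Then expand $E(D\mid\zeta)$ in martingale differences. By symmetrization with an independent copy $\zeta_i'$, each difference has conditional moment generating function at most

$$E\cosh\{u(\zeta_i-\zeta_i')\}\le E\cosh(2u\zeta_i)=e^{2u^2}.$$

Hence $Ee^{u\{D(V)-ED(V)\}}\le e^{5Nu^2/2}$. Since $G(r)=E\{D(V)\mid W,r\}$, Jensen's inequality gives the same bound for $G(r)$. This settles the case $\gamma=0$. For $\gamma\ne0$, it remains to show that

$$ED(Z)\le ED(V_\perp)+5\sqrt N,\qquad ED(V)\ge ED(V_\perp)+c\Gamma. \tag{14}$$

Below, $Z^{(j)}$ is $Z$ without column $j$. It has the law of $V_\perp$.

*Step 2: the case $d\le N$.* Let $\hat v$ attain $D(Z)$. Setting its $j$th coordinate to zero shows that

$$D(Z)-D(Z^{(j)})\le|\hat v_j|Y_j,\qquad Y_j=\sup_{\|v\|\le1}\Big|\sum_iZ_{ij}\cos(Z_i^Tv)\Big|.$$

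The rows of $Z$ are symmetric, so inserting random signs $\xi_i$ in this sum leaves the law of $Y_j$ unchanged. Write $\cos=1+(\cos-1)$. The quantity $Z_{ij}\{\cos(Z_i^Tv)-1\}$ is a 1-Lipschitz function of $Z_{ij}Z_i^Tv$ that vanishes at zero. By (F3),

$$(EY_j^2)^{1/2}\le\sqrt N+2\sqrt{N(d+2)}\le5\sqrt{Nd}.$$

Average over $j$, and use $\sum_j|\hat v_j|Y_j\le(\sum_jY_j^2)^{1/2}$. This gives the first inequality in (14).

For the second, put $\Lambda=6\sqrt{Nd}$ and $H(v)=\sum_i\sin\{(V_\perp v)_i\}$. Let $v^*$ attain $D(V_\perp)$. Comparison with $v=0$ gives $H(v^*)\ge\Lambda\|v^*\|^2$. Consequently,

$$\tfrac12\Lambda\|v^*\|^2\le\tfrac12H(v^*)\le\max_{\|v\|\le1}\{H(v)-\tfrac12\Lambda\|v\|^2\}.$$

By symmetry of the rows and (F3), the right side has mean at most $Nd/(2\Lambda)$. So $E\|v^*\|^2\le1/36$ and $EH(v^*)\le\sqrt{Nd}/6$.

Put $u=V_\perp v^*$ and $\mathcal G=\{\|v^*\|\le1/2\}$, so that $P(\mathcal G)\ge8/9$. Since $\cos x\ge1-|x|$ and $E\|V_\perp\|_{\rm op}^2\le5N$,

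$$E\Big(1_{\mathcal G}\sum_i\cos u_i\Big)\ge\frac89N-\frac{\sqrt5}{6}N\ge\frac N2.$$

In the definition of $D(V)$, use $v=(\theta,v^*)$ on $\mathcal G$, with $0\le\theta\le\theta_0$, and use $v=(0,v^*)$ otherwise. By independence,

$$E\{\sin(u_i+\theta\zeta_i)\mid V_\perp\}=e^{-\theta^2/2}\sin u_i+\cos u_i\,E\sin(\theta\zeta_i).$$

Lemma 2 now gives

$$ED(V)-ED(V_\perp)\ge cN\alpha\theta-7\sqrt{Nd}\,\theta^2.$$

The choice $\theta=\min\{\theta_0,\ c\alpha\sqrt{N/d}/14\}$ proves the second inequality in (14).

*Step 3: the case $d>N$.* Let $\hat f$ attain $D(Z)$. Then

$$D(Z)-D(Z^{(j)})\le(Z^T\hat f)_j^2/\|Z^T\hat f\|.$$

The average of the right side over $j$ has mean $E\|Z^T\hat f\|/d\le2$, by (F1). This gives the first inequality in (14).

Let $f^*$ attain $D(V_\perp)$. Comparison with the vector $\mathbf 1$ of ones gives

$$4\Big(N-\sum_if_i^*\Big)\le\sqrt N\|V_\perp\|_{\rm op}-\|V_\perp^T\mathbf 1\|.$$

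By (F1), the right side has mean at most $2N$. So $E\sum_if_i^*\ge N/2$.

Put $U=\zeta^Tf^*$. Independence and Lemma 2 give $EU\ge cN\alpha$. Also $E\|V^Tf^*\|\le3\sqrt{Nd}$. Using $f^*$ in $D(V)$, and then Cauchy-Schwarz,

$$ED(V)-ED(V_\perp)\ge E\frac{U^2}{2\|V^Tf^*\|}\ge\frac{(EU)^2}{2E\|V^Tf^*\|}\ge c\Gamma.$$

This proves (14) and the lemma. ∎

We now allow for the adversary. The function $G$ is affine in each $\psi(r_i/\nu)$, with slope at most 4 in absolute value. Hence changing one coordinate of $r$ changes $G$ by at most 8, and

$$|\partial_iG|\le4/\nu,\qquad|\partial_i^2G|\le4/\nu^2. \tag{15}$$

By (11), $|G(\hat r)-G(r(b))|\le Cm$ for some $b\in\mathcal N$.

In Setting I, $\mathcal N=\{0\}$ and $m\le\sqrt{nt_2}$. Lemma 3 with $x=3\log K$, together with (13), proves the theorem.

In Setting II, a direct union bound in Lemma 3 over $\mathcal N$ would be too costly. Instead we show that, up to a small error, the adversary's control of the pilot acts on $G$ through a single scalar.

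Let $J\in\mathbb R^N$ be the term in braces in (12) for $b=b^0$, scaled to have unit variances. If that term vanishes, let $J$ be any standardized column of $X_{-k}$. For each $b\in\mathcal N$, Gaussian regression on $J$ gives

$$r(b)=r(b^0)+\mu_bJ+\tau_bg_b,\qquad\mu_b^2+\tau_b^2\le C\nu^2\eta^2,$$

where $g_b$ is standard Gaussian and independent of $(J,W,e)$. Write $r^\mu=r(b^0)+\mu J$, and condition on $(J,W,e)$.

By (15), the Laplacian of $G$ is at most $4N/\nu^2$ in absolute value. The heat equation therefore gives

$$\big|E_{g_b}G(r^{\mu_b}+\tau_bg_b)-G(r^{\mu_b})\big|\le2N\tau_b^2/\nu^2\le Cm.$$

Also by (15), $G(r^{\mu_b}+\tau_bg_b)$ is a $C\eta\sqrt n$-Lipschitz function of $g_b$. Apply (F1) and a union bound over $\mathcal N$. Outside a negligible event, for every $b\in\mathcal N$,

$$\begin{aligned}|G(r(b))-G(r^{\mu_b})|&\le Cm+C\eta\sqrt{n(mL+\log K)}\\&\le C\Big(m+m\sqrt{(q+mL)L/n}+\sqrt{m\log K}\Big)\le C\sqrt{nt_2}.\end{aligned}$$

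Round $\mu_b$ to a multiple of $\nu/\sqrt n$. Outside a negligible event $\|J\|_1\le N$, so by (15) the rounding changes $G$ by at most $C\sqrt n$. Since $|\mu_b|\le C\nu\sqrt{m/n}$, at most $C\sqrt m$ rounded values $\mu$ occur. These values do not depend on the second half, and each $r^\mu$ is regular.

Apply Lemma 3 to all of them with $x=3\log K+\log(C\sqrt m)\le Ct_2$. For every action of the adversary, we obtain

$$M_k\le C\sqrt{nt_2}\ \text{ if }\beta_k=0,\qquad M_k\ge c\Gamma-C\sqrt{nt_2}\ \text{ if }\beta_k\ne0.$$

Choose $C_2$ large, and then choose $A$ large in (13). A union bound over the groups completes the proof. ∎

### 6.4 Proof of Theorem 3

The proof combines the second moment method for detection problems (see Ingster et al., 2010) with (F4). Concentration of measure has been used in a similar way to construct data poisoning attacks (Mahloujifar et al., 2019).

*Step 1: one active group.* Consider $K'\ge256$ groups, $\Sigma=I$, and $N(0,\tau^2)$ errors. Exactly one group is active, and its coefficients are $\pm a/\sqrt d$. We claim that a selector with risk at most $1/8$ can exist only if

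$$a^2\ge c\,\tau^2\min\{\rho(t'),1\},\qquad t'=\log K'+m^2/n. \tag{16}$$

We may assume $a\le\tau$, so that $\vartheta=a^2/(a^2+\tau^2)\le1/2$. Let $P_k$ be the law of the uncontaminated data when group $k$ is active and its signs are uniform. Let $P_*$ give $X$ the same law and make $y$ an independent $N(0,(a^2+\tau^2)I)$ vector.

Consider two coefficient vectors $\beta,\beta'$ of norm $a$. By Mehler's formula, their one-observation likelihood ratios with respect to $P_*$ have inner product $(1-\vartheta\beta^T\beta'/a^2)^{-1}$. Let $\bar\xi$ be an average of $d$ uniform signs, and put $h=\min\{n\vartheta,n^2\vartheta^2/d\}$. Then

$$E_*(dP_k/dP_*)^2=E(1-\vartheta\bar\xi)^{-n}\le Ee^{2n\vartheta|\bar\xi|}\le2e^{2h}.$$

By Cauchy-Schwarz,

$$P_k(F)\ge1/2\quad\text{implies}\quad P_*(F)\ge e^{-2h}/8. \tag{17}$$

Let $F_k^+$ be the set of data on which the selector returns $\{k\}$ with probability above $1/2$. These sets are disjoint. Let $F_k$ be the set of $(X,y)$ that remain in $F_k^+$ after every change of at most $m$ responses. By Markov's inequality, $P_k(F_k)\ge3/4$.

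Some $k$ has $P_*(F_k)\le1/K'$. Hence (17) gives $2h\ge\log(K'/8)$.

The sets $\mathcal X_k=\{X:P_*(F_k^+\mid X)>1/2\}$ are also disjoint. So for some $k$, the set $\mathcal X_k$ has probability at most $1/K'$. Fix $X\notin\mathcal X_k$. The sections of $F_k$ and of the complement of $F_k^+$ are at Hamming distance more than $m$, and the latter has conditional probability at least $1/2$. Since $y$ has independent coordinates under $P_*$, (F4) gives $P_*(F_k\mid X)\le2e^{-m^2/n}$. Applying (17) to $F_k\cap\{X\notin\mathcal X_k\}$ gives $2h\ge m^2/n-\log16$.

Average the two bounds with weights $2/3$ and $1/3$, and use $K'\ge256$. This yields $h\ge t'/8$. Therefore $a^2/\tau^2\ge\vartheta\ge\rho(t')/16$, which proves (16). Part (i) follows with $K'=K$ and $\tau=\sigma/2$.

*Step 2: the other groups act as noise.* It suffices to treat finite $B$. Put $s_0=\lceil4n/d\rceil\le s-1$ and $p_0=s_0d\ge4n$. If $a^2>B^2/(8s_0)$, then $a^2\ge B^2\min\{1,d/n\}/40$, and part (ii) holds. So assume $a^2\le B^2/(8s_0)$.

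Give the first $s_0$ groups independent $N(0,B^2/(4p_0))$ coefficients. Use the chi-square tail bounds

$$P(\chi^2_j<j/2)\le e^{-j/16},\qquad P(\chi^2_j>2j)\le e^{-j/8}.$$

Since $d\ge32\log K$, the following holds except with probability $2/K$: each of these groups has norm at least $a$, and their total squared norm is at most $B^2/2$. Adding one more active group of norm $a$ then gives a vector in $\Theta(s,a,B)$.

Let $X_0$ be the design matrix of these $s_0$ groups. Given $X_0$, their contribution to $y$ is Gaussian with covariance $\Omega=B^2X_0X_0^T/(4p_0)$. By (F1), the smallest singular value of $X_0$ is at least $\sqrt{p_0}/4$, except with probability $e^{-p_0/32}\le1/K$. In that case $\Omega\succeq(B^2/64)I$.

Now take contaminated data from the problem of Step 1, with $K'=K-s_0\ge K/2$ and $\tau^2=\sigma^2/4+B^2/64$. Generate $X_0$ independently and append it to the design. Add $N(0,\Omega-(B^2/64)I)$ noise to the responses, or return an arbitrary answer if this matrix is not positive semidefinite. Run the given selector and delete the first $s_0$ groups from its output.

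Without contamination, this construction reproduces the model just described. With contamination, it still differs from that model in at most $m$ responses. We obtain a selector for Step 1 with risk at most $1/10+3/K\le1/8$. Part (ii) follows from (16). ∎

### 6.5 Proof of Theorem 4

*Upper bounds.* Let $\bar\epsilon=\epsilon$ for the first claim, and let $\bar\epsilon=\epsilon\sqrt{\log(e/\epsilon)}$ for the claim about $\hat S_1$. Correspondingly, let $t=t_0$ or $t=t_1$. Then $t\le C(\log K+n\bar\epsilon^2)$. Since $\log K\le d$,

$$s\rho(t)\le C\Big(\frac{s\sqrt{d\log K}}{n}+s\bar\epsilon\sqrt{\frac dn}+s\bar\epsilon^2\Big).$$

Fix a sufficiently small constant $c_2$, and suppose first that $s\bar\epsilon^2\le c_2$. The assumed sample size makes $s\rho(t)$ as small as required. In Setting I we have $\nu^2\le9sa^2$, so Theorem 2 or Theorem 1, respectively, applies.

Suppose next that $s\bar\epsilon^2>c_2$. Then $n$ is at least a large multiple of $sd$, and Setting II holds. Since $\epsilon$ is small, $\rho(t_1)$ is as small as required. Since $\sigma\le a$, Theorem 1 applies.

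*Lower bound.* Let $n\le c_3n^*$ with $c_3\le1/16$. Since $n^*\le2sd$, we have $4n\le(s-1)d$ and $sd/n\ge1/(2c_3)$. Also, either $n\le2c_3s\sqrt{d\log K}$ or $n\le2c_3s^2d\epsilon^2$. In both cases,

$$s\rho(t_0)\ge\max\Big\{\frac{s\sqrt{d\log K}}{n},\ s\epsilon\sqrt{\frac dn}\Big\}\ge(2c_3)^{-1/2}.$$

If a selector had risk at most $1/10$, Theorem 3(ii) with $B^2=4sa^2$ would give

$$1\ge4c\min\{s\rho(t_0),\ sd/n,\ s\}.$$

This is false when $c_3$ is sufficiently small and $s$ exceeds a sufficiently large constant. ∎
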